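# Exactly unbiased long-term causal effects from short-term experiments and confounded observational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments often end before the outcome of interest can be measured, while observational records run for longer but are confounded. Van Goffrier, Maystre and Gilligan-Lee (2023) combined the two in a linear Gaussian model where a latent variable confounds the treatment, the mediator and the outcome. Their unbiasedness theorem concerns a ratio of expectations, involves the true value of a confounding parameter, and fails on a surface in parameter space called the pole. We give estimators in the same model whose expectation equals the causal effect exactly, on the pole as well as off it. They have finite variance, allow vector mediators, and need no knowledge of noise variances or signs. They use a planned number $N$ of observations and ask for more only with exponentially small probability. When the short-term effect is known, one of them attains the Cramér–Rao bound asymptotically. The occasional extra observations cannot be avoided, because no fixed-sample estimator is unbiased on any open set of parameters. We also find the least possible fixed-sample bias, relative to that of front-door adjustment, with sharp exponent and constant.

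## 1 Introduction

Decisions about a treatment usually depend on its long-term consequences, but a randomised trial tends to record only a short-term response. Athey et al. (2019) proposed learning the remaining step, from short-term response to long-term outcome, from observational data. Latent confounding makes that step biased.

Van Goffrier, Maystre and Gilligan-Lee (2023), henceforth VMG, studied this difficulty in the linear confounded-mediator model (CMM). A treatment $X$ has effect $c$ on a mediator $M$, which has effect $a$ on an outcome $Y$. A latent variable with nonzero mean acts on all three, with coefficients $d$, $\epsilon$ and $b$. Their main result, Theorem 1, is that $R=M-(c+\epsilon/d)X$ satisfies
$$
\frac{\mathbb E[RY]}{\mathbb E[RM]}=a,\qquad\text{where}\quad \mathbb E[RM]=\sigma_M^2-\frac{c\epsilon}{d}\sigma_X^2 . \tag{1}
$$
This identifies $a$ unless the denominator vanishes, a case VMG call the pole. To pass from (1) to the bias of an estimator, they approximate the expectation of a ratio by a ratio of expectations. The sampling error in $c$ and $\epsilon/d$ is left out.

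Can the long-term effect be estimated with no bias at all, and if so, at what cost? We answer both questions. Below, $\delta$ is the Mahalanobis length of the mean of $(X,M)$, and $B$ is the bias of front-door adjustment. Our contributions are as follows.

1. **An exactly unbiased estimator of the long-term effect, with no pole** (Theorem 4). It has finite variance and accepts an unbiased estimate of $c$ from an experiment of any size. It needs more than $N$ observations with probability at most $e^{-N\delta^2/2+O(\sqrt N)}$. Its expected sample size is at most $2N+2$, uniformly in the parameters.
2. **An exactly unbiased and asymptotically efficient estimator of $a$** when $c$ is known, which is the setting of (1) (Theorem 5).
3. **Fixed-sample estimators with exactly known bias.** For each $0<\gamma<N$ we give one whose bias is $Be^{-\gamma\delta^2/2}$ (Theorem 3).
4. **Matching lower bounds** (Theorem 6). With a fixed sample, unbiasedness is impossible even locally. No estimator can guarantee a bound that improves either the exponent or the constant in $|B|e^{-N\delta^2/2}$.

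## 2 Related work

**Long-term effects and confounded mediators.** Imbens et al. (2022) handle persistent confounding using three sequential short-term outcomes. Hung and Chen (2026) use proxies of the confounder, as do Guo, Wen and Shpitser (2026) for front-door models with a confounded mediator. The CMM requires no such additional variables. To our knowledge, (1) has remained the strongest unbiasedness statement for this model.

**Linear structural causal models.** Gupta, Lipton and Childers (2021) analyse front-door estimators with an unconfounded mediator. Kivva et al. (2023) and Tramontano et al. (2025) obtain identification under latent confounding from non-Gaussianity, which is absent here. Identification in the CMM comes from the confounder's nonzero mean. We take this idea from VMG. It parallels errors-in-variables regression with a known intercept (Chan and Mak, 1979).

**Bias of instrumental estimators.** Hirano and Porter (2015) rule out unbiased instrumental estimation when the first stage is unrestricted, by exploiting the points at which identification fails. Theorem 6(a) uses the same obstruction, and reaches those points by analytic continuation. Andrews and Armstrong (2017) obtain unbiasedness when the first-stage sign and the reduced-form covariance are known. Their single-instrument estimator has no finite moment of order above one. We borrow from them the orthogonalisation of a numerator against a denominator, and the use of sample splitting to choose efficient weights.

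Exponentially small relative bias is classical for two-stage least squares with exactly two instruments (Richardson, 1968; Sawa, 1972). Theorem 3 has the same form, but the CMM contains no observed instrument.

**Exact debiasing.** Removing bias by using a random amount of data goes back to inverse sampling (Haldane, 1945) and the von Neumann–Ulam method (Forsythe and Leibler, 1950). McLeish (2011) and Rhee and Glynn (2015) give general schemes based on random truncation. Our series is of von Neumann–Ulam type. The new ingredient is an exact expression for the remaining bias, whose multiplier has an unbiased estimator that is usually zero. The Wishart shift behind that estimator is the device used by Ghurye and Olkin (1969) to estimate normal densities. Our lower bounds use the uncertainty principle of Hardy (1933).

## 3 Methods

We begin with the model and two identification formulas that have no pole. We then turn the first formula into an estimator whose bias can be computed exactly. The form of that bias shows how to remove it. The second formula leads in the same way to an efficient estimator of $a$. We finish with the limits of fixed-sample estimation.

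### 3.1 Setting up the problem

The observational data are independent copies of $(X,M,Y)$ from the linear CMM
$$
W\sim\mathcal N(\mu,\sigma_W^2),\qquad X=dW+u_X,\qquad M=cX+\epsilon W+u_M,\qquad Y=a^\top M+bW+u_Y. \tag{2}
$$
Here $W$ is latent, $\mu\ne0$, and $M,a,c,\epsilon\in\mathbb R^p$. The noises are centred Gaussian, independent of each other and of $W$. Their variances are $\sigma_X^2$, $\Psi$ and $\sigma_Y^2$. All variances are unknown and positive (positive definite in the case of $\Psi$). The model of VMG is the case $p=1$, $\Psi=\sigma_M^2$.

The long-term effect is $\tau=c^\top a$. The experiment supplies an estimate $\hat c$ that is unbiased, has finite variance, and is independent of the observational data. A known $c$ is the special case $\hat c=c$.

Put $q=p+1$, $V=(X,M)$ and $Z=M-cX$. Let $V$ have mean $m$ and covariance $\Sigma$, and write
$$
K=\Sigma^{-1},\qquad \delta^2=m^\top Km,\qquad \mathbb E[Y\mid V]=\beta_0+\beta_XX+\beta_M^\top M,\qquad \mathbb E[X\mid Z]=\pi_0+\pi^\top Z .
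$$
We have $\delta>0$ exactly when $(d,\epsilon)\neq0$. Front-door adjustment estimates $a$ by the least-squares coefficient $\hat\beta_M$, so its bias for $\tau$ is
$$
B=c^\top\beta_M-\tau .
$$
Finally, let $e=(1,c)\in\mathbb R^q$, and define linear maps on vectors $y=(y_X,y_M)$ by
$$
Py=(0,y_M),\qquad Ay=(0,\,y_M-cy_X).
$$
We write $\hat e$ and $\hat A$ when $c$ is replaced by $\hat c$.

### 3.2 Warm-up: identification without a pole

The pole belongs to the particular instrument in (1). The model itself remains identified there.

**Proposition 1.** *Let $H=\beta_X(Am)^\top Km+\beta_0(Pm)^\top Ke$. In every linear CMM, $H=-B\delta^2$. Hence*
$$
\tau=c^\top\beta_M+H/\delta^2\qquad\text{if }(d,\epsilon)\ne0. \tag{3}
$$
*If $d\neq0$, then $\pi_0\ne0$ and*
$$
a=\beta_M-\beta_0\,\pi/\pi_0 . \tag{4}
$$

*Proof.* See Appendix A. ∎

### 3.3 An estimator with exactly known bias

The obstacle to estimating (3) without bias is the division by $\delta^2$. We write $1/\delta^2=\frac12\int_0^\infty e^{-s\delta^2/2}\,ds$ and estimate the integrand, using the next lemma.

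**Lemma 2.** *Let $z\sim\mathcal N_k(\zeta,\Sigma)$ and $S\sim\mathrm{Wishart}_k(\nu,\Sigma)$ be independent, with $K=\Sigma^{-1}$ and $\alpha=(\nu-k-1)/2>0$. For $w\ge0$ define*
$$
T=z^\top S^{-1}z,\qquad L_w=(1+w)^{k/2}(1-wT)_+^{\alpha},\qquad K_w=2\alpha\,(S-wzz^\top)^{-1},
$$
*where $K_w$ is set to zero if $wT\ge1$. Let $u=1/(1+w)$ and $\tilde z\sim\mathcal N_k(u\zeta,u\Sigma)$. For every polynomial $\varphi$,*
$$
\mathbb E[L_w\varphi(z)]=e^{-(1-u)\zeta^\top K\zeta/2}\,\mathbb E\varphi(\tilde z),\qquad \mathbb E[L_w\varphi(z)K_w]=\mathbb E[L_w\varphi(z)]\,K .
$$

*Proof.* The Wishart density is $f(S)\propto(\det S)^\alpha e^{-\operatorname{tr}(KS)/2}$ on $S\succ0$. We have $S-wzz^\top\succ0$ if and only if $S\succ0$ and $wT<1$. Also $\det(S-wzz^\top)=(1-wT)\det S$. Therefore
$$
(1-wT)_+^\alpha f(S)=e^{-wz^\top Kz/2}f(S-wzz^\top).
$$
Integrate over $S$ and use $\mathbb E S^{-1}=K/(2\alpha)$. This gives
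$$
\mathbb E[L_w\mid z]=(1+w)^{k/2}e^{-wz^\top Kz/2},\qquad \mathbb E[L_wK_w\mid z]=\mathbb E[L_w\mid z]\,K.
$$
By completing the square, $\mathbb E[L_w\mid z]$ times the density of $z$ equals $e^{-(1-u)\zeta^\top K\zeta/2}$ times the density of $\tilde z$. ∎

Given $n$ observations, we apply the lemma with
$$
z=\sqrt n\,\bar V,\qquad S=\sum_{i=1}^n(V_i-\bar V)(V_i-\bar V)^\top,\qquad k=q,\qquad \alpha=\frac{n-q-2}{2}.
$$
Let $\hat\beta_0,\hat\beta_X,\hat\beta_M$ be the least-squares coefficients of $Y$ on $(1,X,M)$. For $r>0$ define the correction
$$
J(r)=\frac12\int_0^r L_w\left\{\hat\beta_X\Big[(\hat Az)^\top K_wz-\frac{p}{1+w}\Big]+\frac{\sqrt n\,\hat\beta_0}{1+w}\,(Pz)^\top K_w\hat e\right\}dw . \tag{5}
$$

**Theorem 3.** *Let $n=N\ge p+5$ and $0<\gamma<N$, and set $\hat\tau_\gamma=\hat c^\top\hat\beta_M+J\big(\gamma/(N-\gamma)\big)$. In every linear CMM, $\hat\tau_\gamma$ is integrable and*
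$$
\mathbb E\hat\tau_\gamma-\tau=B\,e^{-\gamma\delta^2/2}.
$$
*Its variance is finite if $N\ge p+8$.*

*Proof.* Lemma 7(i) in Appendix B gives the moment claims and justifies Fubini's theorem.

Given $V_1,\dots,V_N$, the regression coefficients are unbiased. The estimator is affine in $\hat c$, which is independent of the data. So in computing the expectation we may replace $\hat\beta$ and $\hat c$ by $\beta$ and $c$.

In Lemma 2 we have $\zeta=\sqrt N m$. Since $\operatorname{tr}A=p$,
$$
\mathbb E[(A\tilde z)^\top K\tilde z]-pu=Nu^2(Am)^\top Km,\qquad \sqrt N\,u\,\mathbb E[(P\tilde z)^\top Ke]=Nu^2(Pm)^\top Ke .
$$
The integrand in (5) therefore has expectation $Nu^2e^{-N(1-u)\delta^2/2}H$. Substitute $s=N(1-u)$, for which $ds=Nu^2\,dw$. By Proposition 1,
$$
\mathbb E J=\frac H2\int_0^\gamma e^{-s\delta^2/2}\,ds=-B\big(1-e^{-\gamma\delta^2/2}\big).
$$
Adding $\mathbb E[\hat c^\top\hat\beta_M]=\tau+B$ completes the proof. ∎

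### 3.4 Removing the remaining bias

For a batch of $n$ observations, put $J=J(n-1)$ and $L=L_{n-1}$. Lemma 2 and Theorem 3 give
$$
\mathbb EL=e^{-(n-1)\delta^2/2},\qquad \mathbb EJ=-(1-\mathbb EL)\,B. \tag{6}
$$
Thus $J$ removes all but a fraction $\mathbb EL$ of the bias. That fraction can be removed by multiplying $L$ by a further correction computed from fresh data. The fresh data are needed only if $L\ne0$, that is, only if Hotelling's statistic $(n-1)T$ is below one.

> **Algorithm 1: Unbiased long-term effect estimator**
>
> **Input:** An experimental estimate $\hat c$, a planned size $N$, and a source of observational samples.
>
> **Output:** An estimate $\hat\tau$ of the long-term effect.
>
> 1. For $j=1,2,\dots$, draw a fresh batch of $N+j-1$ observations and compute its pair $(J^{(j)},L^{(j)})$.
> 2. Stop after the first batch with $L^{(j)}=0$.
> 3. With $\hat\beta_M$ taken from the first batch, return
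> $$\hat\tau=\hat c^\top\hat\beta_M+\sum_{j\ge1}L^{(1)}\cdots L^{(j-1)}J^{(j)} . \tag{7}$$

All terms after the stopping batch are zero. Let $G$ be the total number of observations drawn. Asymptotic statements below refer to a fixed model with $N\to\infty$.

**Theorem 4.** *Let $N\ge p+8$. In every linear CMM with $(d,\epsilon)\ne0$, the estimator $\hat\tau$ has finite variance and*
$$
\mathbb E\hat\tau=\tau .
$$
*Its sample size satisfies*
$$
\mathbb EG\le2N+2,\qquad \mathbb P(G>N)\le\exp\Big\{-\frac{N\delta^2}2+\sqrt N\Big(1+\frac{\delta^2}2\Big)\Big\}.
$$
*Moreover, $\mathbb EG=N+o(1)$ and $\operatorname{Var}\hat\tau=O\big(N^{-1}+\mathbb E|\hat c-c|^2\big)$.*

*Proof.* Regard all batches as drawn in advance, and write $\|\cdot\|_l$ for the $L^l$ norm. Each $L^{(i)}$ depends only on batch $i$, and $J^{(j)}$ depends only on batch $j$ and $\hat c$. The factors in each term of (7) are therefore independent, and the $j$th term has norm
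$$
\|J^{(j)}\|_2\prod_{i<j}\|L^{(i)}\|_2 .
$$
By Lemma 7, $\|J\|_2$ grows at most polynomially in the batch size, while $\|L\|_2$ decays exponentially. So the series converges absolutely in $L^2$. With $\rho_j=\mathbb EL^{(j)}$, equation (6) shows that its expectation telescopes:
$$
-B\sum_{j\ge1}\rho_1\cdots\rho_{j-1}(1-\rho_j)=-B\Big(1-\prod_{j\ge1}\rho_j\Big)=-B .
$$
Hence $\mathbb E\hat\tau=\tau$. The sample-size bounds and the variance rate are proved in Appendix B.2. ∎

### 3.5 Unbiasedness and variance for the mediator effect

Now let $c$ be known, as in (1). We estimate the whole vector $a$, allowing $c=0$. The method is the same, applied to (4).

In a batch of size $n$, regress $X$ on $(1,Z)$, obtaining the intercept $\hat\pi_0$ and the residual sum of squares $\mathrm{RSS}$. Next regress $X$ and the constant $1$ on $Z$ *without* an intercept, obtaining coefficients $\tilde\pi$ and $\tilde\iota$ respectively. Let $n_*$ be the residual sum of squares in the regression of $1$ on $Z$.

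Given the $Z_i$, the statistics $\tilde\pi$, $\hat\pi_0$ and $\mathrm{RSS}$ are independent, because they depend on mutually orthogonal projections of $(X_1,\dots,X_n)$. With $s_0^2=\operatorname{Var}(X\mid Z)$, we have, conditionally,
$$
\mathbb E\tilde\pi=\pi+\pi_0\tilde\iota,\qquad \sqrt{n_*}\,\hat\pi_0\sim\mathcal N(\sqrt{n_*}\,\pi_0,s_0^2),\qquad \mathrm{RSS}\sim s_0^2\chi^2_{n-q}.
$$
Form $T$, $L_w$ and $K_w$ as in Lemma 2, now with $k=1$, $z=\sqrt{n_*}\,\hat\pi_0$ and $S=\mathrm{RSS}$. The value of $\alpha$ is unchanged. Define
$$
F=\frac{\sqrt{n_*}}2\int_0^{n-1}\frac{L_wK_wz}{1+w}\,dw,\qquad L^a=L_{n-1},\qquad J^a=-\hat\beta_0\big\{\tilde\pi F-\tilde\iota\,(1-L^a)\big\}.
$$
Let $\rho=\mathbb E[L^a\mid Z_1,\dots,Z_n]$. By Lemma 2, the integrand of $F$ has conditional mean $u^2K\zeta e^{-(1-u)K\zeta^2/2}$. So $F$ has conditional mean $(1-\rho)/\pi_0$, and the expression in braces has conditional mean $(1-\rho)\pi/\pi_0$. That expression depends only on the $V_i$, given which $\hat\beta_0$ is unbiased. By (4),
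$$
\mathbb EJ^a=(1-\mathbb EL^a)(a-\beta_M). \tag{8}
$$

Run Algorithm 1 with $(\hat\beta_M,J^a,L^a)$ in place of $(\hat c^\top\hat\beta_M,J,L)$, and call the result $\hat a_0$. The CMM also imposes $p$ polynomial constraints on the moments of the data. Appendix B.3 turns them into a mean-zero statistic $D_N$, given in (13), which uses only the first batch. Our estimator is $\hat a=\hat a_0-D_N$.

To state its variance when $p=1$, put $t_1=\mu d\sigma_M^2$, $t_2=\mu c\epsilon\sigma_X^2$, $\omega_0=\sigma_W^2(\sigma_W^2+\mu^2)$, and
$$
\begin{aligned}
\omega_1&=\omega_0\epsilon^2b^2\sigma_X^2+\mu^2d^2\sigma_M^2\sigma_Y^2,\\
\omega_2&=\omega_0d^2b^2\sigma_M^2+\mu^2\epsilon^2\sigma_X^2\sigma_Y^2,\\
\omega_3&=\omega_0d^2\epsilon^2\sigma_Y^2+\mu^2b^2\sigma_X^2\sigma_M^2 .
\end{aligned}
$$

**Theorem 5.** *Let $c$ be known and $N\ge p+8$. In every linear CMM with $d\ne0$, the estimator $\hat a$ has finite variance, expected sample size $N+o(1)$, and*
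$$
\mathbb E\hat a=a .
$$
*If also $b\ne0$, then $N\operatorname{Cov}(\hat a)$ converges to the Cramér–Rao bound for one observation. For $p=1$ this bound is*
$$
V_*=\frac{\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3}{(t_1-t_2)^2\omega_3+t_1^2\omega_2+t_2^2\omega_1}. \tag{9}
$$

*Proof.* With (8) in place of (6), the proof of Theorem 4 shows that $\hat a_0$ is unbiased and has finite variance. The remaining claims are proved in Appendices B.2–B.4. ∎

For comparison, the estimator of VMG uses the instrument $M-(\bar M/\bar X)X$. Appendix B.4 shows that its asymptotic variance, including the error in estimating $\epsilon/d$, is
$$
V_{\mathrm{VMG}}=\frac{\omega_1+\omega_2}{(t_1-t_2)^2}\ \ge\ V_* . \tag{10}
$$
The pole is the surface $t_1=t_2$, on which (9) remains finite.

### 3.6 Limits of fixed-sample estimators

Could a different estimator avoid the extra batches, or improve on Theorem 3? For general $p$, we use *pole* to mean the surface $d=\sigma_X^2c^\top\Psi^{-1}\epsilon$.

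**Theorem 6.** *Fix $c\ne0$ and $N\ge1$, and let the other parameters of (2) vary. Let $\tilde\tau$ be any estimator based on $N$ observations. It may depend on $c$ and may be randomised.*

*(a) There is no nonempty open set of parameters on which $\tilde\tau$ is integrable and unbiased for $\tau$.*

*For the remaining parts, assume that $\tilde\tau$ is integrable throughout the model.*

*(b) Suppose that $|\mathbb E\tilde\tau-\tau|\le C|B|e^{-N\delta^2/2}$ throughout the model, for a constant $C$. Then at every point of the pole with $bd\ne0$,*
$$
\mathbb E\tilde\tau-\tau=Be^{-N\delta^2/2}\neq0 .
$$
*In particular, $C\ge1$.*

*(c) Let $\gamma>N$. Every nonempty open set of values of $(d,\epsilon,\sigma_W^2,\sigma_X^2,\Psi)$ contains a point at which, for some $(a,b,\sigma_Y^2)$, the bias is not $O(e^{-\gamma\delta^2/2})$ as $|\mu|\to\infty$.*

*Proof.* See Appendix C. ∎

Theorem 3 achieves every exponent below $N$ with constant one, so the threshold $|B|e^{-N\delta^2/2}$ is sharp. Part (c) shows that the limit on the exponent is not peculiar to the pole. Part (a) shows that knowing the signs of all the parameters would not restore unbiasedness. For $p=1$ it applies equally to $a=\tau/c$, and hence to the estimator of VMG.

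An experiment on $n$ units from the same population may reveal more than $c$. Given $c$, however, each experimental unit can be simulated from an observational one, by drawing a treatment $X^*$ and setting $M^*=cX^*+Z$. Theorem 6 then applies with $N+n$ in place of $N$.

## 4 The linear benchmark

The linear experiments of VMG include the setting $p=1$, $a=b=c=d=\mu=1$, with unit variances. There $B=\epsilon/(2+\epsilon^2)$ and $\delta^2=(1+\epsilon^2)/(2+\epsilon^2)$, and the pole is at $\epsilon=1$. The table evaluates the formulas above and involves no simulation.

| | $\epsilon=0.5$ | $\epsilon=0.9$ | $\epsilon=1$ | $\epsilon=2$ |
|---|---|---|---|---|
| Front-door bias $B$ | 0.222 | 0.320 | 0.333 | 0.333 |
| Bias of $\hat\tau_{24}$, $N=25$ | $2.8\times10^{-4}$ | $1.4\times10^{-4}$ | $1.1\times10^{-4}$ | $1.5\times10^{-5}$ |
| Bias of $\hat\tau$ and $\hat a$ | 0 | 0 | 0 | 0 |
| $V_{\mathrm{VMG}}$ | 15 | 543 | $\infty$ | 15 |
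| $V_*$, attained by $\hat a$ | 3 | 4.35 | 4.5 | 3.71 |

## 5 Conclusion

In the linear confounded-mediator model, the long-term effect can be estimated with no bias, with finite variance and without a pole. The cost is an exponentially small chance of needing more observations than planned, and some such chance is necessary. With a fixed sample, the front-door bias can be reduced by a factor arbitrarily close to $e^{-N\delta^2/2}$, and no better factor can be guaranteed.

The exact results rely on the Gaussian noise and zero structural intercepts of the original model. The variance bounds are not uniform as $\delta\to0$, and efficiency is proved only for known $c$ and $bd\ne0$.

## Appendix A: Gaussian algebra

We prove Proposition 1. Define
$$
h_0=\frac{\mu}{\sigma_W^2},\qquad h_M=\Psi^{-1}\epsilon,\qquad h_X=\frac d{\sigma_X^2}-c^\top h_M,\qquad \frac1v=\frac1{\sigma_W^2}+\frac{d^2}{\sigma_X^2}+\epsilon^\top\Psi^{-1}\epsilon ,
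$$
and put $h=(h_X,h_M)$. The pole is the surface $h_X=0$. Up to a constant, the joint log-density of $(W,V)$ is
$$
-\frac{W^2}{2v}+W(h_0+h^\top V)-\frac{X^2}{2\sigma_X^2}-\frac12Z^\top\Psi^{-1}Z .
$$
Thus $W\mid V\sim\mathcal N\big(v(h_0+h^\top V),v\big)$, and
$$
\beta_0=bvh_0,\quad \beta_X=bvh_X,\quad \beta_M=a+bvh_M,\quad B=bv\,c^\top h_M,\quad \operatorname{Var}(Y\mid V)=\sigma_Y^2+b^2v. \tag{11}
$$

Integrating out $W$ replaces the first two terms of the log-density by $v(h_0+h^\top V)^2/2$. Read off the linear and quadratic terms in $V$, noting that $Z$ does not change when $V$ moves in the direction $e$. This gives
$$
\eta:=Km=vh_0h,\qquad (Ke)_M=-v\,(h_X+c^\top h_M)\,h_M .
$$
Together with (11), these imply
$$
\beta_X\,c^\top\eta_M=B\eta_X,\qquad \beta_X\eta_M+\beta_0(Ke)_M=-B\eta_M .
$$
Consequently
$$
H=m_M^\top\{\beta_X\eta_M+\beta_0(Ke)_M\}-m_X\beta_Xc^\top\eta_M=-B\,m^\top\eta=-B\delta^2 .
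$$

The same conditioning argument gives $\mathbb E[W\mid Z]=v'(h_0+h_M^\top Z)$ for some $v'>0$. If $d\ne0$, then $\pi_0=dv'h_0\ne0$ and $\pi/\pi_0=h_M/h_0$. Equation (4) now follows from (11). ∎

## Appendix B: Moments and variances of the estimators

Let $x$ be the vector of first and second raw moments of $(V,Y)$, and let $\hat x$ be its sample version. Constants $C$ may depend on the model but not on the sample size.

### B.1 Bounds for one batch

The correction (5) is affine in the independent variable $\hat c$. It is therefore enough to bound it when $\hat c$ is an arbitrary fixed vector, and we use that vector in $H$ as well.

**Lemma 7.** *Let $(J,L)$ be the pair of Section 3.4, with $\delta>0$, or the pair $(J^a,L^a)$, with $d\ne0$. Let $\psi(x)$ be $H/\delta^2$ or $-\beta_0\pi/\pi_0$ respectively, viewed as a function of the moments.*

*(i) For $l\ge1$ and $n>q+3l$, we have $\|J\|_l+\|\hat\beta_M\|_l\le Cn^C$. For any $r$ and any $\delta\geq0$, the integral (5) with its integrand replaced by its absolute value also lies in $L^l$.*

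*(ii) $\mathbb P(L>0)+\|L\|_2\le Ce^{-n/C}$.*

*(iii) $\|J-\psi(x)-\nabla\psi(x)(\hat x-x)\|_2=O(1/n)$. The corresponding expansion holds for $\hat\beta_M$.*

*Proof.* (i) Let $S_V$ be the centred scatter matrix of the $V_i$, and put $\lambda=1+\|S_V^{-1}\|_{\mathrm{op}}$. Write $\lesssim$ for an inequality up to a factor $Cn^C\big(1+\sum_i|(V_i,Y_i)|^2\big)^C$.

All the least-squares coefficients, including $\tilde\pi$ and $\tilde\iota$, are $\lesssim\lambda^{1/2}$. Since $\alpha\ge1$ and $S-wzz^\top\succeq(1-wT)S$,
$$
\|L_wK_w\|_{\mathrm{op}}\le2\alpha(1+w)^{k/2}\|S^{-1}\|_{\mathrm{op}} .
$$
So the absolute integral in (5) is $\lesssim\lambda^{3/2}$ when $r=n-1$. For other $r$ the same holds with a constant depending on $r$.

For $J^a$, we have
$$
F=\frac{\alpha\sqrt{n_*}\,z}{\mathrm{RSS}}\int_0^{n-1}(1+w)^{-1/2}(1-wT)^{\alpha-1}\mathbf 1\{wT<1\}\,dw . \tag{12}
$$
The integral is at most $\min\{n,1/(\alpha T)\}\le\sqrt{n/(\alpha T)}$. Hence $|F|\le\sqrt{\alpha nn_*/\mathrm{RSS}}$. Now $n_*\le n$ and $1/\mathrm{RSS}=e^\top S_V^{-1}e$, so again $|J^a|\lesssim\lambda^{3/2}$.

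Each diagonal entry of $\Sigma^{1/2}S_V^{-1}\Sigma^{1/2}$ is distributed as $1/\chi^2_{n-q}$. Thus $\mathbb E\lambda^s<\infty$ for $s<(n-q)/2$. These moments decrease with $n$, because adding an observation increases $S_V$. Hölder's inequality, with $s$ slightly larger than $3l/2$, proves (i).

(ii) Let $\mathcal G$ be the event that $\hat x$ lies in a small fixed closed ball about $x$. Products of two Gaussians are subexponential, so $\mathbb P(\mathcal G^c)\le Ce^{-n/C}$. For either pair, $T$ is a smooth function of $\hat x$ that is positive at $x$. On $\mathcal G$ it is therefore bounded away from zero, and $L=0$ once $n$ is large. Since $0\le L\le n^{q/2}$ always, (ii) follows.

(iii) Work on $\mathcal G$, with $n$ large. For the first pair write $S=n\hat\Sigma$, so that $T=\bar V^\top\hat\Sigma^{-1}\bar V$. For $wT<1$, the Sherman–Morrison formula gives
$$
(1-wT)K_w=\frac{2\alpha}n\big\{(1-wT)\hat\Sigma^{-1}+w\,\hat\Sigma^{-1}\bar V\bar V^\top\hat\Sigma^{-1}\big\}.
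$$
Hence, uniformly on $\mathcal G$,
$$
J=\alpha\int_0^{1/T}(1-wT)^{\alpha-1}\{H(\hat x)+O(w+1/n)\}\,dw=\frac{H(\hat x)}T+O(1/n).
$$
Here we used $\alpha\int_0^{1/T}w(1-wT)^{\alpha-1}dw=1/((\alpha+1)T^2)$.

The same calculation in (12) gives $F=1/\hat\pi_0+O(1/n)$. Also $L^a=0$, and $\tilde\pi=\hat\pi+\hat\pi_0\tilde\iota$, where $\hat\pi$ is the slope of $X$ on $(1,Z)$. So for both pairs, $J=\psi(\hat x)+O(1/n)$ on $\mathcal G$.

Taylor's theorem and $\|\hat x-x\|_4=O(n^{-1/2})$ bound the contribution of $\mathcal G$ by $O(1/n)$. The contribution of $\mathcal G^c$ is exponentially small, by Cauchy–Schwarz and (i) with $l=4$. The last two steps also apply to $\hat\beta_M$. ∎

### B.2 Sample size and variance rate

For either pair,
$$
\mathbb EG=\sum_{j\ge1}(N+j-1)\prod_{i<j}\mathbb P(L^{(i)}>0),
$$
which is $N+o(1)$ by Lemma 7(ii).

For the pair of Section 3.4, $T$ has Hotelling's distribution: it is a ratio $Q_1/Q_2$ of independent variables $Q_1\sim\chi_q^2(n\delta^2)$ and $Q_2\sim\chi^2_{n-q}$. Since $q\ge2$, we have $\mathbb P(Q_1<y)\le\mathbb P(\chi_2^2<y)\le y/2$. Therefore
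$$
\mathbb P(L>0)=\mathbb P\Big(Q_1<\frac{Q_2}{n-1}\Big)\le\frac{n-q}{2(n-1)}<\frac12 ,
$$
and $\mathbb EG\le\sum_{j\ge1}(N+j-1)2^{1-j}=2N+2$.

Next take $n=N$ and $s=\sqrt N\le(N-1)/2$. Markov's inequality gives
$$
\mathbb P(G>N)\le\mathbb Ee^{-sQ_1/2}\;\mathbb Ee^{sQ_2/(2(N-1))}\le e^{-\frac{s}{1+s}\frac{N\delta^2}2}\Big(1-\frac s{N-1}\Big)^{-(N-q)/2}.
$$
The last factor is at most $e^s$, and $N/(1+s)\le\sqrt N$. This proves the tail bound in Theorem 4.

For fixed $\hat c$, Lemma 7(i)–(ii) shows that the terms $j\ge2$ of (7) have exponentially small total $L^2$ norm. By Lemma 7(iii), $\hat\tau$ is then within $O(N^{-1/2})$ in $L^2$ of a constant, which equals $\tau$ when $\hat c=c$. Since $\hat\tau$ is affine in the independent variable $\hat c$, its variance is $O(N^{-1}+\mathbb E|\hat c-c|^2)$. This completes the proof of Theorem 4.

Write $f(x)$ for the right side of (4). The same argument gives
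$$
\hat a_0=a+\nabla f(x)(\hat x-x)+O_{L^2}(1/N).
$$

### B.3 Attaining the Cramér–Rao bound

**The constraints.** Subscripts on $m$ and $\Sigma$ now denote means and covariances of the named variables. Consider any moment vector near that of a model with $d\ne0$, so that $m_X\pi_0\ne0$. For a trial value $a'$, let $U=Y-a'^\top M$. The linear projection of $U$ on $(1,Z)$ equals $\beta_0+(\beta_M-a')^\top Z$ plus a multiple of $\pi_0+\pi^\top Z$. It is therefore proportional to the projection of $X$ exactly when $a'=f(x)$. Equivalently, $f(x)$ is the unique $a'$ satisfying
$$
m_X\Sigma_{ZU}=m_U\Sigma_{ZX}.
$$

Take $U=Y-f(x)^\top M$ and define
$$
g(x)=\pi_0\,\det\Sigma\,\det\Sigma_{ZZ}\cdot\big(m_U\Sigma_{ZX}-m_Z\Sigma_{XU}\big)\in\mathbb R^p .
$$
The bracket is affine in $f$, and the prefactor clears the denominators of $f$. So $g$ is a polynomial in $x$. It vanishes on the model, where $U=bW+u_Y$.

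Now fix a model with $bd\ne0$. Near it, smooth coordinates on moment space are given by $f(x)$ together with all means and covariances of $(X,Z,U)$ except $\Sigma_{ZU}$. Indeed, the inverse map sets $\Sigma_{ZU}=m_U\Sigma_{ZX}/m_X$ and $Y=U+f^\top M$. In these coordinates, the derivative of the bracket with respect to $\Sigma_{ZX}$ is $m_UI=b\mu I$. Hence $\nabla g$ has rank $p$.

Conversely, take a nearby zero of $g$ and put $\kappa=\Sigma_{XU}/(m_Xm_U)$. Then
$$
\Sigma_{ZX}=\kappa m_Zm_X,\qquad \Sigma_{XU}=\kappa m_Xm_U,\qquad \Sigma_{ZU}=\kappa m_Zm_U .
$$
These are the cross-covariances of a CMM with $W\sim\mathcal N(1,\kappa)$ and $(d,\epsilon,b)=(m_X,m_Z,m_U)$. Both $\kappa$ and the noise variances needed to match the remaining moments are positive by continuity. So the model coincides locally with the manifold $\{g=0\}$.

**The bound.** Let $\Gamma(x)=N\operatorname{Cov}(\hat x)$ under the Gaussian law with moments $x$. This matrix is positive definite and polynomial in $x$. The Fisher information for $x$ in the full Gaussian family is $\Gamma^{-1}$. Set
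$$
\Lambda(x)=\nabla f\,\Gamma\,\nabla g^\top(\nabla g\,\Gamma\,\nabla g^\top)^{-1}.
$$
If the columns of $E$ form a basis of $\ker\nabla g$, the Cramér–Rao bound on the manifold is
$$
\nabla f\,E(E^\top\Gamma^{-1}E)^{-1}E^\top\nabla f^\top=(\nabla f-\Lambda\nabla g)\,\Gamma\,(\nabla f-\Lambda\nabla g)^\top .
$$
The equality holds because the columns of $\Gamma^{-1/2}E$ and $\Gamma^{1/2}\nabla g^\top$ span orthogonal complements. By least squares, $\Lambda$ minimises the right side among all $p\times p$ matrices.

**The correction.** Since $g$ is a polynomial in moments, it is the expectation of a polynomial in $\deg g$ independent observations. Split the first batch into halves $i=1,2$, with sample moments $\hat x_i$. Let $\hat g_i$ be the corresponding unbiased U-statistic on half $i$. Let $\hat\Lambda_i=\Lambda(\hat x_i)$ if this is defined and has norm at most $N$, and let $\hat\Lambda_i=0$ otherwise. Define
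$$
D_N=\tfrac12\big(\hat\Lambda_1\hat g_2+\hat\Lambda_2\hat g_1\big), \tag{13}
$$
with $D_N=0$ when $N<2\deg g$. The halves are independent, so $D_N$ has mean zero and finite variance in every model with $d\ne0$.

If $bd\neq0$, then $\Lambda$ is continuous at $x$. Exponential concentration of $\hat x_i$ and the truncation at $N$ give $\hat\Lambda_i\to\Lambda$ in $L^2$. The decomposition of Hoeffding (1948) says that a U-statistic with square-integrable kernel is within $O(1/N)$ in $L^2$ of its linear projection. Here that projection is $\nabla g\,(\hat x_i-x)$. Using independence of the halves once more,
$$
\hat a-a=(\nabla f-\Lambda\nabla g)(\hat x-x)+o_{L^2}(N^{-1/2}).
$$
So $N\operatorname{Cov}(\hat a)$ converges to the bound.

### B.4 The variance for a scalar mediator

Let $p=1$, $bd\neq0$ and $U=Y-aM$. On the model, the three products
$$
\Pi_1=\mathbb EX\,\mathbb E[ZU],\qquad \Pi_2=\mathbb EZ\,\mathbb E[XU],\qquad \Pi_3=\mathbb EU\,\mathbb E[XZ]
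$$
are equal. Up to a common additive term, their derivatives with respect to the trial value of $a$ are $-t_1$, $-t_2$ and $-t_3$, where $t_3=0$.

Put $W_\circ=\mathbb EW^2-\mu W$, so that $\mathbb EW_\circ^2=\omega_0$. Up to a common additive term, the influence functions of the three sample products are
$$
\xi_1=\epsilon b\,u_XW_\circ+d\mu\,u_Mu_Y,\qquad \xi_2=db\,u_MW_\circ+\epsilon\mu\,u_Xu_Y,\qquad \xi_3=d\epsilon\,u_YW_\circ+b\mu\,u_Xu_M .
$$
These are uncorrelated, with positive variances $\omega_1,\omega_2,\omega_3$.

Choose weights with $\sum_jk_j=0$ and $\sum_jk_jt_j=1$. Solving $\sum_jk_j\Pi_j=0$ for $a$ gives a smooth function of $x$ that agrees with $f$ on the model near the true point. Its influence function is $\sum_jk_j\xi_j$, and its gradient lies on the line $\nabla f+\mathbb R\nabla g$. The admissible weights also form a line, and the map from weights to gradients is affine and injective. It is therefore onto, and
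$$
V_*=\min_k\sum_jk_j^2\omega_j=\Big(\min_{y\in\mathbb R}\sum_j\frac{(t_j-y)^2}{\omega_j}\Big)^{-1},
$$
which equals (9).

The estimator of VMG solves the sample version of $\Pi_1=\Pi_2$. Its weights are $(1,-1,0)/(t_1-t_2)$, which gives (10). This completes the proof of Theorem 5. ∎

## Appendix C: Proofs of the lower bounds

By averaging over any auxiliary randomness, we may take $\tilde\tau$ to be a function of $O=(O_1,\dots,O_N)$, where $O_i=(V_i,Y_i)$. Let $\Omega$ be the covariance of $O_i$. It does not depend on $\mu$. Multiplying all the variances in (2) by $\kappa$ replaces $\Omega$ by $\kappa\Omega$.

**Lemma 8.** *Suppose $\tilde\tau$ is integrable when the $O_i$ are independent Gaussians with some common mean and covariance $\kappa\Omega$, where $\kappa>1$. Fix vectors $\ell_0,\ell$ and a number $\tau_0$. Let $\mathbb E_t$ denote expectation under $\mathcal N(\ell_0+t\ell,\Omega)$. Then*
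$$
\Phi(t)=e^{Nt^2\ell^\top\Omega^{-1}\ell/2}\,\mathbb E_t[\tilde\tau-\tau_0]
$$
*is defined for all real $t$, and it extends to an entire function with $|\Phi(t)|\le Ce^{C(\operatorname{Re}t)^2}$.*

*Proof.* We have $\Phi(t)=\mathbb E_0[(\tilde\tau-\tau_0)e^{tQ}]$, where $Q=\sum_i\ell^\top\Omega^{-1}(O_i-\ell_0)$. The density of $O$ at $t=0$ is at most $Ce^{-|O|^2/C}$ times the density under which $\tilde\tau$ is assumed integrable. As $Q$ is affine in $O$, we have $|e^{tQ}|e^{-|O|^2/C}\le C'e^{C'(\operatorname{Re}t)^2}$. This gives the bound. It also gives locally uniform domination, and hence analyticity. ∎

The next lemma is the complex-analytic form of Hardy's uncertainty principle. We include its standard proof.

**Lemma 9.** *An entire function $\Phi$ that is bounded on $\mathbb R$ and satisfies $|\Phi(t)|\le Ce^{C(\operatorname{Re}t)^2}$ is constant.*

*Proof.* Fix $0<\theta<\pi/2$ and put $\kappa=(C/2)\cot\theta$. On both edges of the sector $0\le\arg t\le\theta$, the function $\Phi(t)e^{i\kappa t^2}$ is bounded by $C_1=\max(C,\sup_{\mathbb R}|\Phi|)$. Its order is at most $2<\pi/\theta$, so the Phragmén–Lindelöf principle gives the same bound inside the sector. Letting $\theta\to\pi/2$ shows that $|\Phi|\le C_1$ in the first quadrant. The other quadrants follow by reflection, and Liouville's theorem applies. ∎

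**Proof of Theorem 6(a).** Suppose that $\tilde\tau$ is integrable and unbiased on an open set. Fix a point of that set and vary only $\mu$. The mean of $O_i$ is $\mu\ell$ for a fixed $\ell$, while $\Omega$ and $\tau$ stay constant. By openness, Lemma 8 applies with $\kappa$ slightly above one. The bias is thus analytic in $\mu$ and vanishes on an interval, so it vanishes at $\mu=0$. Throughout the open set, $\tau$ therefore equals the expectation of $\tilde\tau$ under $\mathcal N(0,\Omega)$. In particular, $\tau$ is a function of $\Omega$ there.

We now construct a curve along which $\Omega$ is constant and $\tau$ is not. Put $\varrho=\sigma_X^2c^\top\Psi^{-1}\epsilon/d$. Since $c\ne0$, the open set contains a point with $bd\ne0$ and $\varrho\notin\{0,1\}$. At that point $\beta_X\ne0$, and (11) gives
$$
\tau=c^\top\beta_M-\beta_X\frac{\varrho}{1-\varrho}. \tag{14}
$$
For $s$ near $1$, set
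$$
d_s=sd,\qquad \epsilon_s=\epsilon/s,\qquad \sigma_{X,s}^2=\sigma_X^2+(1-s^2)d^2\sigma_W^2,\qquad \Psi_s=\Psi+(1-s^{-2})\sigma_W^2\epsilon\epsilon^\top .
$$
This preserves the covariance of $(X,Z)$, and hence $\Sigma$. Since $h_X\ne0$, equation (11) lets us choose $b_s$, $a_s$ and $\sigma^2_{Y,s}$ in turn, continuously in $s$, so as to preserve $\beta_X$, $\beta_M$ and $\operatorname{Var}(Y\mid V)$. Then $\Omega$ is preserved.

By the Sherman–Morrison formula,
$$
\varrho_s=\varrho\cdot\frac{\sigma_{X,s}^2/\sigma_X^2}{s^2+(s^2-1)\sigma_W^2\,\epsilon^\top\Psi^{-1}\epsilon},
$$
which is strictly monotone near $s=1$. By (14), $\tau$ varies along the curve. This is a contradiction. ∎

**Proof of Theorem 6(b).** Fix a model with $h_X=0$ and $bd\ne0$. By (11), $\beta_X=0$ and $B=bvd/\sigma_X^2\ne0$. For real $|t|\ge1$, replace $(\mu,b,a,\sigma_Y^2)$ by
$$
\Big(t\mu,\quad \frac bt,\quad \beta_M-\frac bt\,vh_M,\quad \sigma_Y^2+b^2v(1-t^{-2})\Big).
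$$
By (11), the law of $Y$ given $V$ does not change, while $V\sim\mathcal N(tm,\Sigma)$. The new model has front-door bias $B/t$, long-term effect $c^\top\beta_M-B/t$, and $t^2\delta^2$ in place of $\delta^2$.

These laws lie on a line of the kind in Lemma 8, with $\ell^\top\Omega^{-1}\ell=\delta^2$. Take $\tau_0=c^\top\beta_M$ and define
$$
\Phi_1(t)=\Phi(t)+B\,\frac{e^{N\delta^2t^2/2}-1}{t}.
$$
This function is entire and satisfies the growth bound of Lemma 9. For real $|t|\ge1$,
$$
\Phi_1(t)=e^{N\delta^2t^2/2}\,\mathrm{Bias}_t-\frac Bt ,
$$
where $\mathrm{Bias}_t$ is the bias of $\tilde\tau$ in the model indexed by $t$. The hypothesis makes this $O(1/|t|)$. By Lemma 9, $\Phi_1$ is constant, and so it is zero. Setting $t=1$ proves the claim. ∎

**Proof of Theorem 6(c).** Shrink the given open set so that $d\ne0$ on it. Write the mean of $O_i$ as $\mu\ell$. Factoring the density into those of $V$ and of $Y$ given $V$ shows that
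$$
\frac{\mu^2\,\ell^\top\Omega^{-1}\ell}{\delta^2}=1+\frac{\beta_0^2}{\delta^2(\sigma_Y^2+b^2v)}.
$$
This ratio does not depend on $\mu$, and it tends to one as $\sigma_Y^2\to\infty$. So it is less than $\gamma/N$ on a nonempty open set $\mathcal O$ of the parameters other than $\mu$, lying over the given set.

Suppose that the bias were $O(e^{-\gamma\delta^2/2})$ as $|\mu|\to\infty$ at every point of $\mathcal O$. At each such point apply Lemma 8 with $\ell_0=0$ and $\tau_0=\tau$. Then $\Phi(\mu)\to0$ as $|\mu|\to\infty$, so $\Phi\equiv0$ by Lemma 9. Thus $\tilde\tau$ would be unbiased on an open set, contradicting part (a). ∎
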